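\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mod}{\mathsf{mod}}
\DeclareMathOperator{\conv}{conv}

\title{On Middle Grounds That Contradict No Stakeholder:\\
Uniqueness and Algorithms for Weighted Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A middle ground is a maximal agreeable set of statements drawn from the conflicting opinions of several stakeholders. George and Ozaki showed that it need not be unique, and asked whether stronger postulates bring uniqueness or tractability. We strengthen two postulates: no stakeholder may be contradicted, and the statements given up must have least total weight, where weaker statements weigh more. We apply them to non-strict comparisons of real-valued alternatives by weighted sums. For a compact class of weight vectors not contained in a line, the postulates give uniqueness under every such weighting if and only if the class is convex. If the class is connected but not convex, no continuous rule selects a middle ground that contradicts nobody. For lexicographic and additive hierarchical models, no symmetric rule does. When the class is a polytope, we give a deterministic algorithm that fixes an exactly maximal set contradicting nobody and decides membership in it in polynomial time. For a quadratic weighting that can be sampled, randomisation brings this set within mean error $\varepsilon$ of the unique optimum, in time polynomial in the input and $1/\varepsilon$.
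\end{abstract}

\section{Introduction}

People who disagree about a moral dilemma may still accept many statements about it. \citet{GO25} formalise this by five postulates for a \emph{middle ground}, which make sense in any logic. They study these for preference statements under lexicographic and hierarchical models. In their setting there can be several mutually inconsistent middle grounds, and their construction goes through the entire language. Moreover, their compatibility postulate P3 only examines one pair of statements at a time.

\begin{example}\label{ex:cycle}
Three participants of the Moral Machine Experiment \citep{Awad18} make one statement each about whom to save:
\[\mathsf{child}>\mathsf{adult},\qquad \mathsf{adult}>\mathsf{dog},\qquad \mathsf{dog}>\mathsf{child}.\]
Any two of these statements are consistent, and so some middle ground entails the first two. It then entails the opposite of the only thing the third participant said.
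\end{example}

George and Ozaki leave open whether strengthening P3, or another postulate, makes middle grounds unique or easier to compute. The question matters for applications: if there are many middle grounds, the stakeholders' dispute returns as a dispute over which one to adopt. We show that the answer depends on whether models can be mixed. Our main case is that of weighted sums, a common model for moral preferences \citep{Noothigattu18}. The results are as follows.

\paragraph{Strong Middle Grounds:} We require the middle ground as a whole to be consistent with each stakeholder (Section~\ref{sec:notion}). For finite languages, this gives uniqueness in exactly the same logics as the original postulates. For lexicographic and additive hierarchical models, no further condition that treats variables symmetrically can always select one strong middle ground (Section~\ref{sec:finite}).

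\paragraph{Uniqueness:} We also strengthen the maximality postulate, by weighing the statements that are given up (Section~\ref{sec:weighted}). For non-strict linear statements over a compact convex class of models, this selects exactly one strong middle ground whenever there is any. Under a quadratic weighting, the stakeholders' concessions are stable, with a bound independent of the numbers of stakeholders and variables. For non-collinear classes of weight vectors, convexity is also necessary for uniqueness under all weightings (Section~\ref{sec:unique}).

\paragraph{Construction:} Reasoning over all strong middle grounds for weighted sums is coNP-hard, and a single one may need exponentially many statements. Nevertheless, over any rational polytope of weights we can fix one, if any exists, and decide membership in it exactly in polynomial time. For quadratic weightings that can be sampled, it can be chosen close to the unique optimum (Section~\ref{sec:construction}).

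\section{Related Work}

Middle grounds were introduced for Horn rules by \citet{ORS24}. Our starting point is the general definition of \citet{GO25}, whose preference models adapt those of \citet{WGO15}.

The demand that a consensus contradict no source is not new. \citet{GKL16} impose it on subsets of the propositional formulas that the sources list, and \citet{SM18} study it as a postulate for belief merging. With listed formulas, a maximal consensus can be found by trying them one by one. A middle ground may use any \emph{consequence} of a stakeholder's statements, and in our setting there are infinitely many of these.

Convex sets of probabilities or utilities have long been aggregated. \citet{Walley82} discusses criteria such as compatibility with each expert, unanimity and continuity. \citet{Troffaes06} extends conjunction to conflicting experts through a model of trust. \citet{DGT15} and \citet{KN26} characterise the social sets of utilities that satisfy Pareto-type conditions. Our concern is different, namely to single out and compute a set that is maximal in the sense of George and Ozaki.

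Several ideas below are borrowed. That weaker statements should be harder to give up is the dominance principle of epistemic entrenchment \citep{GM88}. Obtaining a unique agreement by optimising over a convex set goes back to \citet{Nash50}. Our converse is in the spirit of the characterisation of convex sets by unique nearest points \citep{Motzkin35} and of topological social choice \citep{CH83}. The condition in Proposition~\ref{prop:helly} is the median property of \citet{NP07}. Our algorithm uses Diophantine approximation to pass to lower dimensions and to keep numbers short, as do \citet{GLS88} and \citet{FT87}.

\section{Strong Middle Grounds for Sets of Statements}

A \emph{satisfaction system} consists of a language $\Lmc$ of statements, a set $M$ of models and a relation $\models$ between them. We allow $\Lmc$ to be infinite. For $\Phi\subseteq\Lmc$, let $\Mod(\Phi)$ be the set of models satisfying all of $\Phi$. We write $\Phi\models\Phi'$ if $\Mod(\Phi)\subseteq\Mod(\Phi')$, and $\Phi\equiv\Phi'$ if equality holds. The set $\Phi$ is \emph{consistent} if $\Mod(\Phi)\neq\emptyset$, \emph{falsifiable} if $\Mod(\Phi)\neq M$, and \emph{non-trivial} if it is both. Uniqueness is always meant up to equivalence.

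A \emph{profile} is a list $\Phi_1,\dots,\Phi_n$ of non-trivial sets, one for each stakeholder. We put $W_i=\Mod(\Phi_i)$. Stakeholder $i$ \emph{holds} $\varphi$ if $\Phi_i\models\varphi$, and $\varphi$ is \emph{held} if some stakeholder holds it.

\subsection{Notion of Strong Middle Ground}\label{sec:notion}

\begin{definition}[Middle Ground, \citealp{GO25}]
A set $\Phi$ is a \emph{middle ground} for a profile if
\begin{itemize}[leftmargin=12mm,itemsep=0pt]
\item[(P1)] $\Phi$ is non-trivial;
\item[(P2)] $\Phi\equiv\bigcup_i\Phi_i$ whenever this union is consistent;
\item[(P3)] $\{\varphi,\psi\}$ is consistent for all $\varphi\in\Phi$ and $\psi\in\bigcup_i\Phi_i$;
\item[(P4)] every statement in $\Phi$ is held;
\item[(P5)] every set that satisfies P1--P4 and entails $\Phi$ is equivalent to $\Phi$.
\end{itemize}
\end{definition}

To exclude the outcome of Example~\ref{ex:cycle}, we ask that each stakeholder can adopt all of $\Phi$ without retracting anything.

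\begin{definition}[Strong Middle Ground]
A \emph{strong middle ground} is defined by the same postulates, with P3 replaced, also inside P5, by
\begin{itemize}[leftmargin=14mm]
\item[(P3$^+$)] $\Phi\cup\Phi_i$ is consistent for every $i$.
\end{itemize}
A set is \emph{admissible} if it satisfies P3$^+$ and P4. It is \emph{maximal} if it is admissible and equivalent to every admissible set that entails it.
\end{definition}

Postulate P3$^+$ implies P3. Since P5 now ranges over fewer sets, a strong middle ground can be logically weaker than a middle ground in the original sense.

\begin{lemma}\label{lem:basic}
If $\bigcup_i\Phi_i$ is consistent, it is the only strong middle ground. Otherwise the strong middle grounds are the falsifiable maximal sets, and if some admissible set is falsifiable then all maximal sets are. In both cases a strong middle ground entails every statement held by all stakeholders.
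\end{lemma}
\begin{proof}
A consistent union is admissible and non-trivial, and P2 allows nothing else. If the union is inconsistent, P2 is vacuous. Admissible sets are consistent, and a set that entails a falsifiable set is falsifiable, which gives the characterisation. A set that is not falsifiable is strictly entailed by every falsifiable set, which gives the next claim. Finally, adding a statement held by everyone preserves P1, P2, P3$^+$ and P4, so P5 applies.
\end{proof}

\subsection{Non-Uniqueness in Finite Systems}\label{sec:finite}

Strengthening P3 does not by itself help with uniqueness.

\begin{proposition}\label{prop:helly}
For a satisfaction system with finite $\Lmc$, the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every profile has at most one middle ground;
\item every profile has at most one strong middle ground;
\item every inconsistent set has an inconsistent subset of size at most two.
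\end{enumerate}
\end{proposition}
\begin{proof}
Assume (iii). By P2 we need only consider a profile with inconsistent union. Let $\Psi$ contain the held statements $\varphi$ for which $\{\varphi\}$ satisfies P3. By (iii), each $\varphi\in\Psi$ is consistent with each $\Phi_i$, and hence with each held statement. Using (iii) again, every $\Psi\cup\Phi_i$ is consistent. So $\Psi$ is admissible. It contains every set satisfying P3 and P4, so by P5 every middle ground and every strong middle ground is equivalent to $\Psi$.

If (iii) fails, take a minimal inconsistent set $\{\varphi_1,\dots,\varphi_n\}$ with $n\ge3$, and let $\Phi_i=\{\varphi_i\}$. By minimality each $\Phi_i$ is non-trivial and admissible. As $\Lmc$ is finite, each is entailed by a middle ground and by a strong middle ground. No consistent set entails all of them, so (i) and (ii) fail.
\end{proof}

One might hope to select among strong middle grounds by further postulates. For the models of \citet{GO25} this cannot be done symmetrically. An \emph{additive hierarchical model} is a non-empty sequence of non-empty sets of variables, called levels. It compares two alternatives by their sums over the first level on which these sums differ, and is indifferent if there is none. A \emph{lexicographic model} has singleton levels. Statements have the form $\alpha\ge\beta$ or $\alpha>\beta$.

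\begin{proposition}\label{prop:sym}
For lexicographic models, and for additive hierarchical models, there is a profile of two sets of non-strict statements, each invariant under exchanging two variables $x$ and $y$, such that strong middle grounds exist but none has an invariant set of models.
\end{proposition}
\begin{proof}
We use binary variables and write an alternative as the set of variables with value $1$. For lexicographic models, take variables $x,y,z$ and
\[\Phi_1=\{\emptyset\ge\{x,y\}\},\qquad \Phi_2=\{\emptyset\ge\{z\}\},\]
and put $X=\{x\}$, $Y=\{y\}$. For hierarchical models, take variables $x,y,z,t$ and
\[\Phi_1=\{\emptyset\ge\{x,y,t\}\},\qquad
\Phi_2=\{(\emptyset\ge\{z\}),\ (\{t\}\ge\{x,y\}),\ (\{x,y\}\ge\{t\})\},\]
and put $X=\{x,t\}$, $Y=\{y,t\}$. In both cases the models of $\Phi_1$ use only the level $\{z\}$, and the models of $\Phi_2$ are the sequences of levels $X$ and $Y$. So the union is inconsistent.

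Let $\varphi$ be $\{x\}\ge\{y\}$. Stakeholder 1 holds $\varphi$. Models starting with $X$ satisfy it, and models starting with $Y$ do not. Thus $\{\varphi\}$ is admissible and falsifiable, and a strong middle ground $\Phi$ exists. If $\Mod(\Phi)$ is invariant, then $\Phi\cup\Phi_2$ has a model starting with $X$ and one starting with $Y$. The first shows that $\Phi\cup\{\varphi\}$ is admissible, and the second that $\Phi\not\models\varphi$. This contradicts P5.
\end{proof}

\section{Strong Middle Grounds for Weighted Preferences}\label{sec:main}

\subsection{Weighted Preferences}\label{sec:weighted}

In Proposition~\ref{prop:sym}, the second stakeholder has no model halfway between $X$ and $Y$. We now consider systems in which such models may be available.

\begin{definition}[Linear and Weighted Systems]
A \emph{linear system} is given by non-empty compact sets $M,D\subseteq\R^m$ of models and \emph{dilemmas}, with $|u\cdot w|\le1$ for all $u\in D$ and $w\in M$. Statements are pairs $(u,c)\in D\times\R$, and $w\models(u,c)$ if and only if $u\cdot w\ge c$. A \emph{weighted system} is a linear system with $D=[-1,1]^m$ and $M\subseteq\Delta=\{w\ge0\mid\sum_v w_v=1\}$.
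\end{definition}

In a weighted system, alternatives are vectors in $[0,1]^m$, and $(\alpha-\beta,c)$ says that $\alpha$ is preferred to $\beta$ by a margin of at least $c$. Since weights sum to one, $(u,c)$ is equivalent to $(u-c\mathbf{1})\cdot w\ge0$. After scaling, every statement is therefore a plain non-strict comparison. Any finite set of comparisons satisfied by an additive hierarchical model $(Y_1,\dots,Y_k)$ is also satisfied by a weighted sum: normalise $\sum_l\eta^l\mathbf{1}_{Y_l}$ for a small $\eta>0$.

We express strict preference by a positive margin, because strict inequalities can make P5 unsatisfiable. For $M=\Delta$, $m=2$ and stakeholders asserting $w_1<1/3$ and $w_1>2/3$, every admissible set can be strengthened by a statement $w_1\le c$ with $c$ slightly above $2/3$.

\begin{example}[Lotteries]\label{ex:lottery}
Take any satisfaction system with finite $\Lmc$ and at least one model. Let $M\subseteq[0,1]^{\Lmc}$ be the convex hull of the truth vectors of its models, and let $D$ consist of the unit vectors $e_\varphi$. Then $(e_\varphi,c)$ says that $\varphi$ has probability at least $c$. The map $\varphi\mapsto(e_\varphi,1)$ preserves and reflects consistency and entailment. So every such system extends conservatively to a linear system with convex $M$.
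\end{example}

\paragraph{Concessions:} Fix a linear system and a profile. For consistent $\Phi$, let $\mu_\Phi(u)=\min\{u\cdot w\mid w\in\Mod(\Phi)\}$, and write $\mu_i$ for $\mu_{\Phi_i}$. The statements on dilemma $u$ that $i$ holds and $\Phi$ does not entail are those with $\mu_\Phi(u)<c\le\mu_i(u)$. The length of this interval,
\[\kappa_\Phi(i,u)=\max\{0,\ \mu_i(u)-\mu_\Phi(u)\}\in[0,2],\]
is the \emph{concession} of $i$ on $u$. It is Lipschitz in $u$, with a constant depending only on $M$.

A \emph{tuple} is an element $p=(p_1,\dots,p_n)$ of $W_1\times\dots\times W_n$. Let $\Phi_p$ be the set of held statements satisfied by all $p_j$, and write $\kappa_p$ for $\kappa_{\Phi_p}$. In a weighted system, $\Phi_p$ consists of all half-spaces containing one of the sets $W_i\cup\{p_1,\dots,p_n\}$. Hence
\begin{equation}\label{eq:mod}
\Mod(\Phi_p)=M\cap\bigcap_{i=1}^n\conv\bigl(W_i\cup\{p_1,\dots,p_n\}\bigr).
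\end{equation}

\begin{lemma}\label{lem:tuple}
Let $\Phi,\Phi'$ be admissible and let $p$ be a tuple.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Phi'\models\Phi$ if and only if $\kappa_{\Phi'}\le\kappa_\Phi$ everywhere.
\item $\Phi_p$ is admissible, and $\kappa_p(i,u)=\max\{0,\ \max_j(\mu_i(u)-u\cdot p_j)\}$.
\item There is a tuple $q$ of models of $\Phi$, and $\Phi\subseteq\Phi_q$ for every such tuple.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\mu_i(u)-\kappa_\Phi(i,u)=\min\{\mu_i(u),\mu_\Phi(u)\}$.

(a) Entailment gives $\mu_{\Phi'}\ge\mu_\Phi$, and so $\kappa_{\Phi'}\le\kappa_\Phi$. Conversely, assume this inequality and let $(u,c)\in\Phi$ be held by $i$. Then $c\le\mu_i(u)-\kappa_\Phi(i,u)\le\mu_i(u)-\kappa_{\Phi'}(i,u)\le\mu_{\Phi'}(u)$.

(b) The model $p_i$ satisfies $\Phi_p\cup\Phi_i$, so $\Phi_p$ is admissible. Put $t=\min_ju\cdot p_j$. Then $\mu_{\Phi_p}(u)\le t$, and $\Phi_p$ contains $(u,\min\{\mu_i(u),t\})$. Hence $\min\{\mu_i(u),\mu_{\Phi_p}(u)\}=\min\{\mu_i(u),t\}$.

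(c) The two claims are P3$^+$ and P4.
\end{proof}

\paragraph{Strengthening Maximality:} Postulate P5 only compares sets when one entails the other. To compare any two, we weigh the statements that they give up. A weaker statement on the same dilemma should weigh more.

\begin{definition}[Optimal Middle Ground]
An \emph{entrenchment} consists of a Borel probability measure $\nu$ with support $D$ and a continuous, strictly increasing function $\omega\colon[0,\infty)\to[0,\infty)$. A statement $(u,c)$ held by $i$ has weight $\omega(\mu_i(u)-c)$ for $i$. The \emph{loss} of a consistent set $\Phi$ is the average total weight given up, that is,
\[\ell(\Phi)=\frac1n\sum_{i=1}^n\int_D G\bigl(\kappa_\Phi(i,u)\bigr)\,d\nu(u),\qquad\text{where } G(t)=\int_0^t\omega(s)\,ds.\]
An \emph{optimal middle ground} is a set $\Phi$ satisfying P1, P2, P3$^+$, P4 and
\begin{itemize}[leftmargin=14mm]
\item[(P5$^+$)] no set satisfying P1, P2, P3$^+$ and P4 has smaller loss than $\Phi$.
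\end{itemize}
\end{definition}

The function $G$ is strictly increasing and strictly convex. An entrenchment is \emph{quadratic} if $\omega(t)=2t$. Then $\ell(\Phi)=\|\kappa_\Phi\|^2$, where $\|\cdot\|$ is the $L^2$ norm for uniform $i$ and $u\sim\nu$.

\begin{lemma}\label{lem:loss}
Fix an entrenchment. Every admissible set is entailed by a maximal set, and the loss has a minimum on admissible sets. Every optimal middle ground is a strong middle ground. If a strong middle ground exists, the optimal middle grounds are exactly the admissible sets of minimum loss, and each is equivalent to some $\Phi_p$.
\end{lemma}
\begin{proof}
If an admissible set strictly entails another, it has strictly smaller loss. This follows from Lemma~\ref{lem:tuple}(a), continuity in $u$ and the full support of $\nu$. In particular, P5$^+$ implies P5.

Let $\Phi$ be admissible. The continuous function $p\mapsto\ell(\Phi_p)$ has a minimiser $p$ on the non-empty compact set of tuples of models of $\Phi$. By Lemma~\ref{lem:tuple}(c) and the previous paragraph, $\Phi_p$ is maximal and entails $\Phi$. Taking $\Phi=\emptyset$ gives an admissible set of minimum loss.

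Any admissible set of minimum loss is maximal, and so equivalent to some $\Phi_p$. It remains to check that it satisfies P1 and P2 when a strong middle ground exists. A consistent union has loss zero, so in that case every minimiser has zero concessions and is equivalent to the union. If the union is inconsistent, Lemma~\ref{lem:basic} applies.
\end{proof}

\subsection{Existence and Uniqueness}\label{sec:unique}

For $M=\Delta$, existence fails only if each variable has a stakeholder who insists that nothing else counts. More generally, we have the following.

\begin{proposition}\label{prop:exist}
In a weighted system where $M$ is a polytope, a profile has a strong middle ground if and only if $M$ has a vertex $v$ with $W_i\neq\{v\}$ for all $i$.
\end{proposition}
\begin{proof}
If there is no such vertex, every admissible set is satisfied by all vertices, and hence by all of $M$. Now let $v$ be such a vertex. We may assume that the union is inconsistent, so that $v\notin W_i$ for some $i$. Choose $u\in D$ whose only minimiser on $M$ is $v$. For small $\eta>0$, the statement $(u,u\cdot v+\eta)$ is falsifiable, held by $i$ and consistent with every $\Phi_j$. Lemmas~\ref{lem:basic} and~\ref{lem:loss} give a strong middle ground.
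\end{proof}

\begin{theorem}\label{thm:unique}
Consider a linear system with convex $M$ and any entrenchment. Every profile that has a strong middle ground has exactly one optimal middle ground $\Phi^*$. If the entrenchment is quadratic, its concession function $\kappa^*$ has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\kappa_\Phi-\kappa^*\|^2\le\ell(\Phi)-\ell(\Phi^*)$ for every admissible $\Phi$.
\item Let a second profile of $n$ stakeholders have model sets $W_i'$ and an optimal middle ground with concession function $\kappa'$. Suppose that each $W_i'$ is within Hausdorff distance $\delta$ of $W_i$, for the seminorm $\max_{u\in D}|u\cdot w|$. Then $\|\kappa^*-\kappa'\|\le\sqrt{8\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Existence follows from Lemma~\ref{lem:loss}. The sets $W_i$ are convex, and by Lemma~\ref{lem:tuple}(b) each $\kappa_p(i,u)$ is convex in $p$. Let $\Phi_p$ and $\Phi_q$ both have minimum loss, and put $r=(p+q)/2$. Then, pointwise,
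\[G(\kappa_r)\le G\Bigl(\frac{\kappa_p+\kappa_q}2\Bigr)\le\frac{G(\kappa_p)+G(\kappa_q)}2 .\]
The second inequality is strict where $\kappa_p\neq\kappa_q$. That set is relatively open, so it has positive measure unless it is empty. Minimality forces $\kappa_p=\kappa_q$, and Lemma~\ref{lem:tuple}(a) gives $\Phi_p\equiv\Phi_q$.

Now let the entrenchment be quadratic. The set $C=\{f\in L^2\mid f\ge\kappa_p\text{ for some tuple }p\}$ is convex, and $\kappa^*$ is its element of least norm. Therefore
\begin{equation}\label{eq:vi}
\langle\kappa^*,f-\kappa^*\rangle\ge0\qquad\text{for all }f\in C.
\end{equation}
For (a), note that $\kappa_\Phi\in C$ by Lemma~\ref{lem:tuple}, and that
$\|\kappa_\Phi\|^2-\|\kappa^*\|^2=\|\kappa_\Phi-\kappa^*\|^2+2\langle\kappa^*,\kappa_\Phi-\kappa^*\rangle$.

For (b), take an optimal tuple of the second profile and move each of its models by at most $\delta$ into the corresponding $W_j$. The functions $\mu_i$ of the two profiles also differ by at most $\delta$. So $\kappa'+2\delta\in C$, and \eqref{eq:vi} gives $\langle\kappa^*,\kappa'-\kappa^*+2\delta\rangle\ge0$. Symmetrically, $\langle\kappa',\kappa^*-\kappa'+2\delta\rangle\ge0$. Adding these yields $\|\kappa^*-\kappa'\|^2\le2\delta\langle\kappa^*+\kappa',1\rangle\le8\delta$.
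\end{proof}

By uniqueness, $\Phi^*$ does not depend on the order of the stakeholders or on how they phrase their statements. It also commutes with every permutation of the variables that preserves $M$ and $\nu$. By Example~\ref{ex:lottery}, the theorem covers every finite satisfaction system once its statements carry probabilities.

\begin{example}
Read the three-variable profile of Proposition~\ref{prop:sym} with $M=\Delta$ and uniform $\nu$. Then $W_1=\{(0,0,1)\}$, and $W_2$ is the opposite edge. By \eqref{eq:mod}, the models of $\Phi_p$ form the segment from $(0,0,1)$ to a point $(a,1-a,0)$. Symmetry forces $a=1/2$ at the optimum. So $\Phi^*$ says that $x$ and $y$ matter equally, and leaves the disputed weight of $z$ open.
\end{example}

We now show that convexity is needed, even if one abandons P5$^+$ for another way of choosing. A \emph{rule} assigns a strong middle ground to every profile that has one. It is \emph{continuous} if, for fixed $n$, each concession $\kappa(i,u)$ is continuous in $(W_1,\dots,W_n)$ for the Hausdorff distance.

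\begin{theorem}\label{thm:convex}
For a weighted system where $M$ is not contained in a line, the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $M$ is convex;
\item for every entrenchment, every profile has at most one optimal middle ground.
\end{enumerate}
If $M$ is connected, they are also equivalent to each of the following:
\begin{enumerate}[label=(\roman*),itemsep=0pt,start=3]
\item for some entrenchment, every profile has at most one optimal middle ground;
\item there is a continuous rule.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:unique} shows that (i) implies (ii) and (iii). Part (b) of it gives (iv), because $L^2$ convergence of uniformly Lipschitz functions, under a measure of full support, implies pointwise convergence.

Suppose that $M$ is not convex. By compactness there are distinct $y,y'\in M$ such that the segment $[y,y']$ meets $M$ only in its endpoints. For $x\in M$, consider the profile with
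\[W_1=\{x\},\qquad W_2=\{y,y'\}.\]
Both sets are proper subsets of $M$ definable by finitely many statements. The only tuples are $(x,y)$ and $(x,y')$. Call the corresponding admissible sets $\Psi_x$ and $\Psi'_x$. By \eqref{eq:mod}, their sets of models are $M\cap[x,y]$ and $M\cap[x,y']$. They are falsifiable, as $M$ is not contained in a line, so a strong middle ground exists.

For $x=y$, the only strong middle ground is $\Psi_x$, by P2. For $x=y'$ it is $\Psi'_x$. For any other $x$, every strong middle ground is equivalent to one of the two, by Lemmas~\ref{lem:basic} and~\ref{lem:tuple}(c). The concessions of stakeholder 1 under the two sets are
\[f_x(u)=\max\{0,u\cdot(x-y)\}\qquad\text{and}\qquad f'_x(u)=\max\{0,u\cdot(x-y')\}.\]
These functions differ for every $x$, since $f_x(u)-f_x(-u)=u\cdot(x-y)$ determines $y$. So $\Psi_x\not\equiv\Psi'_x$.

To refute (ii), take $x\in M$ off the line through $y$ and $y'$. The concession of stakeholder 2 is $\max\{0,\mu_2(u)-u\cdot x\}$ under both sets. Since $x-y$ and $x-y'$ are linearly independent, $f_x^2-(f'_x)^2$ takes both signs on $D$. Mixing the uniform measure with a suitable point mass, we obtain a measure $\nu$ of full support under which this function has integral zero. For the quadratic entrenchment with this $\nu$, both $\Psi_x$ and $\Psi'_x$ are optimal.

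Now let $M$ be connected. For any entrenchment, $\ell(\Psi_x)-\ell(\Psi'_x)$ is continuous in $x$, negative at $y$ and positive at $y'$. It vanishes somewhere, which refutes (iii). Finally, suppose a rule is continuous. The points $x$ at which it gives stakeholder 1 the concession $f_x$ form a closed set containing $y$. Those at which it gives $f'_x$ form a closed set containing $y'$. These sets partition $M$, contradicting connectedness.
\end{proof}

\subsection{Construction of Middle Grounds}\label{sec:construction}

In this section an \emph{instance} is a weighted system whose $M$ is a polytope given by rational inequalities, together with a profile of finitely many rational statements. By \eqref{eq:mod}, every $\Phi_p$ is then equivalent to a finite subset of itself. That subset may be too long to list. If every stakeholder has a single model, $\Mod(\Phi_p)$ is the convex hull of these models, which for a cross-polytope has $2^{n/2}$ facets. We therefore aim to answer queries about a middle ground.

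Asking only for what all strong middle grounds agree on would avoid choosing one, but this is intractable.

\begin{theorem}\label{thm:hard}
For $M=\Delta$, it is coNP-hard to decide whether all strong middle grounds of an instance entail a given held statement.
\end{theorem}
\begin{proof}
Take a 3-CNF formula over atoms $1,\dots,k$, with three distinct atoms in each clause. We use the coordinates $0,\dots,k+1$ and $*$. Let $z\in\Delta$ be uniform on $0,\dots,k+1$, and put $d_v=(e_v-e_{k+1})/(k+2)$ for $0\le v\le k$. Represent the literals $v$ and $\neg v$ by the points $z+d_v$ and $z-d_v$ of $\Delta$. The stakeholders' sets of models are the point $z+d_0$, the segment $[z,e_*]$, and for each clause the triangle spanned by its literals. Inequalities for these simplices can be found in polynomial time. The union is inconsistent. Let $\varphi$ say that $w_*\le0$. It is held by all stakeholders except the one with the segment.

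Suppose that the formula is unsatisfiable, and let $\Phi$ be a strong middle ground. If $z$ violated some $(u,c)\in\Phi$, then by P3$^+$ every triangle would have a vertex $w$ with $u\cdot w>u\cdot z$. Making $v$ true exactly when $u\cdot d_v>0$ would then satisfy the formula. So $z\models\Phi$. Hence $\Phi\cup\{\varphi\}$ is admissible, and $\Phi\models\varphi$.

Suppose instead that there is a satisfying assignment. Let $p$ consist of $z+d_0$, the point $e_*$, and a true literal of each clause. By \eqref{eq:mod}, $\Mod(\Phi_p)$ is the convex hull of these points. Define $u$ by $u_0=1$, $u_{k+1}=0$, $u_v=1$ for true atoms, $u_v=-1$ for false atoms, and $u_*=u\cdot z$. Then $u$ is constant on $[z,e_*]$, and larger at every point of $p$ other than $e_*$. So $e_*$ is the only model of $\Phi_p$ on the segment. By Lemmas~\ref{lem:basic} and~\ref{lem:loss}, some strong middle ground entails $\Phi_p$. By P3$^+$ it has the model $e_*$, which violates $\varphi$.
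\end{proof}

\subsubsection{Exact Maximality}

In contrast, one maximal set can be accessed efficiently and without any error.

\begin{theorem}\label{thm:exact}
There is a deterministic polynomial-time algorithm with the following property. For every instance and rational tuple $p$, there is a maximal set $\widehat\Phi_p\supseteq\Phi_p$, containing all held statements that it entails, such that the algorithm, given the instance, $p$ and any rational statement $\varphi$, decides whether $\varphi\in\widehat\Phi_p$.
\end{theorem}

The set $\widehat\Phi_p$ does not depend on $\varphi$, so the answers to all queries fit together.

A natural approach is to add held statements, each as strong as P3$^+$ permits, until none can be added. The difficulty is that each statement is computed from the earlier ones, so the length of the numbers may multiply at every step. We avoid this by settling short dilemmas first, using only statements that are themselves fairly short.

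By scaling, we may allow any $u\in\R^m$ in a statement, and extend $\mu_i$ and $\kappa$ homogeneously. Call $u$ \emph{$b$-small} if $u\in\Z^m$ and $\|u\|_\infty\le2^b$. We say that $u$ is \emph{constant on} a set if $w\mapsto u\cdot w$ is. The next lemma is proved in Appendix~\ref{app}. Its point is that the bound $b'$ does not depend on the lengths of the other data.

\begin{lemma}\label{lem:small}
Let a non-empty rational polytope $W\subseteq\R^m$ be given by inequalities, along with rational affine subspaces $A_1,\dots,A_n$, a rational point $x$, and $b$ in unary. Put
\[\tau(u)=\min\bigl\{u\cdot y\ \big|\ y\in W,\text{ or }y\in A_k\text{ and }u\text{ is constant on }A_k\bigr\}.\]
In polynomial time one can either find a $b'$-small $u$ with $u\cdot x<\tau(u)$, or conclude correctly that no $b$-small $u$ satisfies this inequality. Here $b'$ is a fixed polynomial in $m$, $n$ and $b$.
\end{lemma}

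We also use the ellipsoid method. Emptiness of a polyhedron defined by inequalities of length at most $\sigma$ can be decided from a separation oracle in time polynomial in $\sigma$ and the dimension \citep[Theorem~6.4.1]{GLS88}. This has the following standard consequence.
\begin{itemize}[leftmargin=9mm]
\item[(E)] Suppose an oracle, given a rational point, either accepts it or returns an inequality of length at most $\sigma$ that the point violates. Then in oracle-polynomial time we obtain an accepted point or an infeasible list of returned inequalities.
\end{itemize}
Indeed, run the method until a point is accepted. If none is, all answers were valid for the empty polyhedron, so the method reports emptiness. They were also valid for the polyhedron defined by the returned inequalities, so that polyhedron is empty.

\begin{lemma}\label{lem:settle}
Given an instance, a rational tuple $p$, and $b$ in unary, Algorithm~\ref{alg} computes in polynomial time a rational tuple $q$ with $\Phi_q\supseteq\Phi_p$ and the following property. Every admissible $\Phi$ with $\Phi\models\Phi_q$ has $\kappa_\Phi(i,u)=\kappa_q(i,u)$ for all $i$ and all $b$-small $u$.
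\end{lemma}

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{An instance, a rational tuple $p$, and $b$.}
\Output{A tuple $q$ as in Lemma~\ref{lem:settle}.}
\BlankLine
$\Gamma:=\emptyset$; throughout, $F_k$ denotes $\Mod(\Phi_k\cup\Phi_p\cup\Gamma)$\;
\While{true}{
let $A_k$ be the affine hull of $F_k$, for each $k$\;
let $\tau_i$ be the function of Lemma~\ref{lem:small} for $W_i$ and $A_1,\dots,A_n$, for each $i$\;
for each $j$, find either $q_j\in F_j$ with $u\cdot q_j\ge\tau_i(u)$ for all $i$ and all $b$-small $u$, or a list of at most $m+1$ statements $(u,\tau_i(u))$, with $b'$-small $u$, that has no model in $F_j$\label{line:find}\;
\lIf{all $q_j$ were found}{\Return $(q_1,\dots,q_n)$}
\ForEach{$(u,\tau_i(u))$ in one of the lists found}{
$t:=\min_k\max_{w\in F_k}u\cdot w$\;
add $(u,\min\{t,\mu_i(u)\})$ to $\Gamma$\;
}
}
\caption{Settling All $b$-Small Dilemmas}\label{alg}
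\end{algorithm}

\begin{proof}
Every statement added to $\Gamma$ is held. By the choice of $t$, all $F_k$ stay non-empty.

\smallskip\noindent\textbf{Implementation:} A point $w$ lies in $\conv(W_i\cup\{p_1,\dots,p_n\})$ exactly when $w=y+\sum_{j=1}^n\lambda_jp_j$ for some $\lambda_0,\dots,\lambda_n\ge0$ with sum one and some $y\in\lambda_0W_i$. These conditions are linear in $w,y,\lambda$. By \eqref{eq:mod}, each $F_j$ is thus the projection of a polytope with an explicit description. Linear programming gives the hulls $A_k$ and the values $t$, $\mu_i(u)$ and $\tau_i(u)$.

For Line~\ref{line:find}, apply (E) in the space of this description. The oracle first returns a violated inequality of the description, if there is one. Otherwise it runs Lemma~\ref{lem:small} on the projected point, once for each $i$. If some run gives a vector $u$, the oracle returns $u\cdot w\ge\tau_i(u)$. If none does, it accepts. The length of its answers is bounded polynomially and independently of the query. An accepted point projects to a suitable $q_j$. An infeasible list yields statements with no common model in $F_j$. We delete statements as long as this remains true. By Helly's theorem, at most $m+1$ are left.

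\smallskip\noindent\textbf{Number of Rounds:} Consider a round that does not return. If $t\ge\tau_i(u)$ held at every step of the inner loop, then, as $\mu_i(u)\ge\tau_i(u)$, the added statements would entail the list, and some $F_j$ would become empty. So $t<\tau_i(u)\le\mu_i(u)$ at some step. Let $k$ attain the minimum defining $t$. Then $u$ is not constant on $A_k$, since otherwise $\tau_i(u)\le t$. After this step, $F_k$ lies in $A_k\cap\{w\mid u\cdot w=t\}$, so its dimension has dropped. Hence at most $n(m-1)$ rounds do not return, and $|\Gamma|\le nm^2$.

\smallskip\noindent\textbf{Length of Numbers:} Clear the denominators of the instance and of $p$. The descriptions of the $F_k$ and $W_i$ then have integer matrices, and integer right-hand sides apart from the thresholds in $\Gamma$. The rows from $\Gamma$ are $b'$-small. So all subdeterminants are at most $2^\sigma$ in absolute value, for one polynomially bounded $\sigma$ valid throughout the run. Each new threshold is the value of an integer objective at a vertex of one of these polytopes. By Cramer's rule, it multiplies the common denominator of the thresholds by at most $2^\sigma$. This denominator therefore stays at most $2^{\sigma nm^2}$, and the thresholds are at most $2^{b'}$ in absolute value. Thus the running time is polynomial.

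\smallskip\noindent\textbf{Correctness:} On return, all $q_j$ satisfy the held statements in $\Phi_p\cup\Gamma$, so this set is contained in $\Phi_q$. Let $\Phi\models\Phi_q$ be admissible. By P3$^+$ it has a model in each $W_k$, and this model lies in $F_k\subseteq A_k$. For $b$-small $u$, the definition of $\tau_i$ and Line~\ref{line:find} give
\[\min\{\mu_i(u),\mu_\Phi(u)\}\ \le\ \tau_i(u)\ \le\ \min\{\mu_i(u),\min_ju\cdot q_j\}.\]
That is, $\kappa_\Phi(i,u)\ge\kappa_q(i,u)$. Lemma~\ref{lem:tuple}(a) gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $p^0=p$, and let $b_0$ be the total length of the instance and $p^0$. In stage $s\ge0$, run Algorithm~\ref{alg} on $p^s$ and $b_s$ to obtain $p^{s+1}$. Let $b_{s+1}$ be the larger of $b_s+1$ and the total length of the instance and $p^{s+1}$. There is a fixed increasing polynomial $h$ such that stage $s$ takes time at most $h(b_s)$ and $b_{s+1}\le h(b_s)$.

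Fix an accumulation point $p^\infty$ of the tuples $p^s$, and put $\widehat\Phi_p=\Phi_{p^\infty}$. This set contains every held statement it entails. The sets $\Phi_{p^s}$ increase with $s$, and sets of models are closed, so $\widehat\Phi_p$ contains them all.

Let $\Phi$ be any admissible set entailing $\widehat\Phi_p$, possibly $\widehat\Phi_p$ itself. By Lemma~\ref{lem:settle}, $\kappa_\Phi$ agrees with $\kappa_{p^{s+1}}$ on all $b_s$-small vectors, for every $s$. So $\kappa_\Phi$ and $\kappa_{p^\infty}$ agree on $\Z^m$. By homogeneity and continuity they agree everywhere. Lemma~\ref{lem:tuple}(a) shows that $\widehat\Phi_p$ is maximal.

Given a query $(u,c)$, scale it so that $u$ is $b$-small, with $b$ polynomial in the length of the query. Run the stages up to the first $s$ with $b_s\ge b$. Then $s\le b$ and $b_s\le\max\{b_0,h(b)\}$, so this takes polynomial time. Finally, by Lemma~\ref{lem:tuple}(b), $(u,c)\in\widehat\Phi_p$ if and only if $c\le\mu_i(u)-\kappa_{p^{s+1}}(i,u)$ for some $i$.
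\end{proof}

\subsubsection{Approaching the Optimum}

It remains to choose the starting tuple. Call $\nu$ \emph{samplable} if, in time polynomial in $m$ and $1/\eta$, one can generate a rational point of $D$ that is within $\eta$, in each coordinate, of a sample from $\nu$. The uniform measure is an example.

\begin{theorem}\label{thm:approx}
Consider instances that have a strong middle ground.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In deterministic polynomial time one can find a rational tuple $p$ such that $\widehat\Phi_p$ is a strong middle ground.
\item Fix a quadratic entrenchment with samplable $\nu$, and let $0<\varepsilon,\gamma<1$. In randomised time polynomial in the length of the instance, $1/\varepsilon$ and $\log(1/\gamma)$, one can find a rational tuple $p$ such that $\widehat\Phi_p$ is always a strong middle ground and, with probability at least $1-\gamma$, satisfies $\|\kappa_{\widehat\Phi_p}-\kappa^*\|\le\varepsilon$.
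\end{enumerate}
\end{theorem}
\begin{proof}
If the stakeholders have a common model $w$, take $p=(w,\dots,w)$. Then $\widehat\Phi_p=\Phi_p$ consists of all held statements and is equivalent to the union. Otherwise $\widehat\Phi_p$ is a strong middle ground for every rational tuple $p$, by Lemma~\ref{lem:basic}. This proves (a), and it remains to prove (b) for an inconsistent union.

Let $f(p,u)=\frac1n\sum_i\kappa_p(i,u)^2\in[0,4]$. By Lemma~\ref{lem:tuple}(b), $f$ is $4$-Lipschitz in $p$ for the norm $\max_j\|p_j\|_1$, and $8$-Lipschitz in $u$ for $\|\cdot\|_\infty$. Put $\eta=\varepsilon^2/34$ and draw
\[N=\bigl\lceil8\eta^{-2}\bigl(nm\ln(3/\eta)+\ln(2/\gamma)\bigr)\bigr\rceil\]
samples $u_1,\dots,u_N$ to accuracy $\eta$. The tuples have an $\eta$-net of size at most $(3/\eta)^{nm}$. For exact samples, Hoeffding's inequality shows that, with probability at least $1-\gamma$, the sample mean of $f(p,\cdot)$ is within $\eta$ of $\ell(\Phi_p)$ at all points of the net. Passing to arbitrary tuples and to the rounded samples adds at most $8\eta$ each. On this event, a minimiser $p$ of the sample mean has $\ell(\Phi_p)\le\ell(\Phi^*)+34\eta$.

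We find such a minimiser by minimising $\sum_{i,s}t_{is}^2$ subject to $p_j\in W_j$, $t_{is}\ge0$ and $t_{is}\ge\mu_i(u_s)-u_s\cdot p_j$ for all $i,j,s$. Rational convex quadratic programs can be solved exactly in polynomial time \citep{KTK80}. Since $\ell(\widehat\Phi_p)\le\ell(\Phi_p)\le\ell(\Phi^*)+\varepsilon^2$, Theorem~\ref{thm:unique}(a) completes the proof.
\end{proof}

To interpret the bound, measure statements $(u,c)$ by $\nu$ in $u$ and by length in $c$. On average over the stakeholders, the statements that a stakeholder holds and on which $\widehat\Phi_p$ and $\Phi^*$ disagree then have measure at most $\varepsilon$.

\section{Conclusion}

Stronger postulates can make middle grounds unique, but whether they do depends on the models. For lexicographic and additive hierarchical models, symmetry already prevents a choice among strong middle grounds. For non-strict statements over a compact, non-collinear class of weighted sums, P3$^+$ and P5$^+$ give uniqueness under every entrenchment exactly when the class is convex. Over a rational polytope of weights, membership in an exact strong middle ground can be decided in polynomial time.

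The algorithms have two limitations. The optimal middle ground is only approximated, in the mean and in time polynomial in $1/\varepsilon$. Also, Theorem~\ref{thm:exact} decides entailment for held statements, which are the only ones a middle ground may contain, but not for their joint consequences that nobody holds. The second limitation would disappear if a maximal $\Phi_p$ with a rational tuple $p$ could always be found in polynomial time. We leave this open.

\appendix
\section{Remaining Proof in Section~\ref{sec:main}}\label{app}

We use simultaneous Diophantine approximation \citep[Proposition~1.39]{LLL82}. Given a rational vector $g\in\R^m$ and a rational $0<\eta<1$, one can find in polynomial time $z\in\Z^m$ and an integer $s$ with
\[\|sg-z\|_\infty\le\eta\qquad\text{and}\qquad1\le s\le2^{m(m+1)/4}\eta^{-m}.\]

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Call $u$ a \emph{solution} if $u\cdot x<\tau(u)$. Put
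\[\eta=\frac1{m2^{b+2}},\qquad H=2^{m^2}\eta^{-m},\qquad r=\frac1{H2^{b+2}},\qquad\rho=\frac{1}{m+1}\Bigl(\frac r{2m}\Bigr)^m.\]
These numbers have length polynomial in $m$ and $b$. We maintain a linear subspace $S$ that contains all $b$-small solutions and is defined by integer equations with coefficients at most $H$ in absolute value. Initially $S=\R^m$. Each iteration either stops or lowers $\dim S$.

Let $T$ be the set of $k$ such that every $u\in S$ is constant on $A_k$. Let $Y$ consist of $W$ and one rational point of $A_k$ for each $k\in T$. Define
\begin{align*}
C&=\{u\in S\mid u\cdot x<u\cdot y\text{ for all }y\in Y\},\\
P&=\{u\in S\mid \|u\|_\infty\le1,\ u\cdot x\le u\cdot y\text{ for all }y\in Y\}.
\end{align*}
All $b$-small solutions lie in the cone $C$. Conversely, $u\in C$ is a solution if it is non-constant on every $A_k$ with $k\notin T$.

By linear programming duality, the condition $\min_{y\in W}u\cdot y\ge t$ is a linear system in $u$, $t$ and non-negative multipliers. So in polynomial time we can test whether $C$ is empty, and optimise over $P$. We take basic optimal solutions, whose length does not depend on the objective. If $C$ is empty, we report that there is no $b$-small solution. Otherwise take $u_0\in C$. Every interior point $u$ of $P$ relative to $S$ lies in $C$, because $u-\lambda u_0\in P$ for some $\lambda>0$.

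Let $d=\dim S$, which is positive as $0\notin C$. For $l=1,\dots,d$, choose a rational $g_l\in S$ with $\|g_l\|_\infty=1$ that is orthogonal to $v_1,\dots,v_{l-1}$. Then choose $v_l\in P$ maximising $|g_l\cdot v_l|$.

\smallskip\noindent\textbf{Case 1: $|g_l\cdot v_l|\le r$ for some $l$.} Approximate $g=g_l$ to obtain $z$ and $s\le H$. If $u$ is a $b$-small solution, then $2^{-b}u\in P$, and so
\[|z\cdot u|\le s|g\cdot u|+\eta\|u\|_1\le Hr2^b+\eta m2^b=\tfrac12 .\]
As $z\cdot u$ is an integer, it is zero. On the other hand, $z\cdot g\ge s\|g\|_2^2-\eta m>0$, so $z$ is not orthogonal to $S$. Also $\|z\|_\infty\le H$. We replace $S$ by $S\cap z^\perp$ and start the next iteration.

\smallskip\noindent\textbf{Case 2: $|g_l\cdot v_l|>r$ for all $l$.} Each $v_l$ has distance at least $r/\sqrt m$ from the span of its predecessors. So the simplex $\conv\{0,v_1,\dots,v_d\}\subseteq P$ has volume at least $(r/\sqrt m)^d/d!$. Its edges have length at most $2\sqrt m$, so its facets have volume at most $(2\sqrt m)^{d-1}/(d-1)!$. All its altitudes are therefore at least $(r/(2m))^m$. Hence the open ball of radius $\rho$ in $S$ about its barycentre $o$ lies in the interior of $P$, and so in $C$.

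By Cramer's rule, $S$ has an integer basis $y_1,\dots,y_d$ with entries at most $m!\,H^m$ in absolute value. Write $o=\sum_lt_ly_l$, and let $N$ be the least integer with $N\rho>(n+1)\sum_l\|y_l\|_1$. For any choice of integers
\[s_l\in\{\lfloor Nt_l\rfloor,\dots,\lfloor Nt_l\rfloor+n\},\]
the integer vector $u=\sum_ls_ly_l$ has $u/N$ in that ball. So $u\in C$ and $\|u\|_\infty\le N$. Moreover, $\log_2N$ is bounded by a fixed polynomial $b'$ in $m$, $n$ and $b$.

It remains to make $u$ non-constant on each $A_k$ with $k\notin T$. For such $k$, pick a rational vector $a_k$ parallel to $A_k$ and not orthogonal to $S$. Let $l(k)$ be the last index $l$ with $y_l\cdot a_k\neq0$. Choose $s_1,\dots,s_d$ in order. At step $l$, each requirement $u\cdot a_k\neq0$ with $l(k)=l$ excludes at most one value of $s_l$. There are $n+1$ values and at most $n$ requirements, so a valid choice exists. The resulting $u$ is a $b'$-small solution.
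\end{proof}

\end{document}
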